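# Sharp bias bounds for Negative Binomial regression in RCTs with prognostic score adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

In randomized clinical trials (RCTs), plug-in estimators from generalized linear models (GLMs) with canonical link are consistent for marginal effects, however poor the prognostic score that they adjust for. Negative Binomial regression with log link, the usual analysis of count endpoints, is not canonical. We determine what remains of the guarantee, for main-effects models with bounded covariates under simple randomization.

First, among smooth GLMs with an unrestricted linear predictor, we classify those that recover the link-scale marginal effect for every score when the treatment effect is additive on that scale. Log-link Negative Binomial regression is not among them.

Second, we bound its error. If the true rate ratio is constant and the fitted ratio converges to $t$, the two differ by a factor of at most $1+c\{\max(t,1/t)-1\}$. One can always take $c=1$. If the fitted control rates span a factor $e^L$, one can take $c\le L^2/(48\sqrt3)$. If the dispersion is estimated by maximum likelihood, one can take an explicit $c<1$ that depends on the limiting dispersion alone. In each case we find the best constant implied by the estimating equations.

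Third, for heterogeneous effects we bound the error in the marginal rate ratio. We also find the exact worst-case local type I error around a correctly specified model. In a simple example with a perfect score, a nominal 2.5% test has size 25%.

## 1. Introduction

Many RCTs measure efficacy or safety by counting events, such as exacerbations, relapses or hypoglycaemic episodes. The customary analysis is a Negative Binomial regression with log link on treatment and a few baseline covariates (Lawless, 1987; Keene et al., 2007). The exponentiated treatment coefficient is reported as the rate ratio. Gourieroux et al. (1984) showed that such estimators are consistent when the conditional mean is correctly specified. In a trial, one would like randomization to make that condition unnecessary.

For canonical links it does. Rosenblum and van der Laan (2010) proved that the GLM plug-in estimator of a marginal effect is then consistent under arbitrary misspecification. Building on Schuler et al. (2022), Højbjerre-Frandsen et al. (2025) added a prognostic score learned from historical data. They proved efficiency when the score is consistent and the treatment effect is additive on the link scale. Their theory for the Negative Binomial family uses its canonical link. Their simulations, like applied practice, use the log link, and show no appreciable bias. This leaves open whether randomization protects the analysis that is actually run.

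Some warnings are known. Gail et al. (1984) found that omitting covariates leaves the treatment coefficient unbiased essentially only for linear and exponential regressions; see also Daniel et al. (2021). Freedman (2008) noted that the consistency of the logistic plug-in should not be expected to extend to the probit. White et al. (2021) showed by example that non-canonical links can give errors in the presence of interactions. On the positive side, Rosenblum and van der Laan (2009) established robust tests of the hypothesis of no conditional effect for many working models. Sun et al. (2026) proposed replacing the Negative Binomial analysis by one that targets marginal rates directly. We know of no earlier bound on the error of Negative Binomial regression in an RCT under arbitrary misspecification of the baseline rate.

In this paper we give such bounds. After introducing the setting, we classify the GLMs that tolerate an arbitrary score (Theorem 1). We then prove the main result, a single inequality for Negative Binomial regression with three sharp constants (Theorem 2). It shows that the way the dispersion is chosen matters for bias. With a fixed dispersion, a 1% reduction in every patient's rate can be reported as a 99% reduction. With a maximum likelihood dispersion of at most one, it is reported in the limit as at most 3.7%. We then turn to heterogeneous effects and type I error (Theorems 4 and 5) and discuss practical implications. All proofs are in the appendices.

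## 2. Setting and notation

We observe $n$ independent copies of $(W,A,Y)$. The treatment $A\in\{0,1\}$ is independent of the baseline covariates $W$, with $P(A=a)=\pi_a\in(0,1)$. The outcome $Y$ has a finite mean. Write
$$
\mu_a(W)=\mathbb E[Y\mid W,A=a],\qquad \Psi_a=\mathbb E\,\mu_a(W).
$$
A marginal effect is $r(\Psi_1,\Psi_0)$, where $r$ is continuously differentiable with nonvanishing partial derivatives.

The analysis adjusts for a bounded vector $X=X(W)$ of any fixed dimension, with $(1,X)$ linearly independent. One component may be a prognostic score on the link scale. We condition on the historical data, so the score is a fixed function, and we assume nothing about its accuracy.

A working GLM has link $g$, inverse link $h$ and variance function $V$. Its fitted means are
$$
m_a(W)=h(\eta_a),\qquad \eta_a=\beta_0+\theta a+\beta^\top X .
$$
With $\omega=h'/(V\circ h)$, the population score equations are
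$$
\mathbb E\big[(1,A,X)\,\omega(\eta_A)\{Y-m_A(W)\}\big]=0. \tag{1}
$$
The GLM is canonical when $\omega$ is constant. The plug-in estimator has limit $r(\Psi_1^*,\Psi_0^*)$, where $\Psi_a^*=\mathbb E\,m_a(W)$.

We call a trial law *link-additive* if $g(\mu_1)=g(\mu_0)+\zeta$ for a constant $\zeta$. This places no restriction on $\mu_0$.

## 3. Estimating marginal effects with non-canonical GLMs

Suppose that $h$ is twice continuously differentiable, has $h'>0$, and maps $\mathbb R$ onto an open interval $I$. Suppose that $V$ is positive and continuously differentiable on $I$.

We say that the GLM is *exact* on a class of trial laws if $r(\Psi_1^*,\Psi_0^*)=r(\Psi_1,\Psi_0)$ for every law in the class, every score, and every maximizer of the expected quasi-likelihood. In this definition we consider laws with finitely many values of $W$ and conditional means in $I$.

**Theorem 1.**

*(a) For any marginal effect $r$, the GLM is exact on all trial laws if and only if it is canonical.*

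*(b) For $r=g(\Psi_1)-g(\Psi_0)$, the GLM is exact on the link-additive laws if and only if one of the following holds, up to affine changes of the outcome and of the linear predictor:*

- *it is canonical;*
- *it has identity link and $V(m)\propto e^{\lambda m}$ for some real $\lambda$;*
- *it has log link and $V(m)\propto m^{\lambda}$ for some real $\lambda$.*

The proof is in Appendix A. Sufficiency in (a) is the result of Rosenblum and van der Laan (2010).

Part (b) shows that link additivity rescues very few other models. Poisson, Gamma and Tweedie regression with log link are exact for a constant rate ratio. Probit, complementary log-log and log-link Negative Binomial regression are not exact under link additivity. For these models the choice of score, and hence of historical data, can change the quantity being estimated.

## 4. Negative Binomial regression with a prognostic score

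From now on $Y$ is a count with $\mu_0,\mu_1>0$. The link is the logarithm and $V(m)=m+km^2$ with $k>0$. Put $t=e^\theta$. Since $m_1=tm_0$, the plug-in rate ratio is $t$. Equation (1) becomes
$$
\mathbb E\left[(1,A,X)\,\frac{Y-m_A}{1+km_A}\right]=0. \tag{2}
$$
If $k$ is estimated by maximum likelihood, there is the further equation
$$
\mathbb E\left[\frac{1+kY}{1+km_A}-1+\log(1+km_A)-\sum_{j=0}^{Y-1}\frac{k}{1+kj}\right]=0. \tag{3}
$$

By the uniform law of large numbers on compact sets, any probability limit of the estimates with $k>0$ solves the relevant equations. For fixed $k$ the expected log-likelihood is strictly concave in the coefficients. A solution of (2) is then unique and is the limit of the estimator.

### 4.1 Bias

Let $R(W)=\mu_1(W)/\mu_0(W)$ be the conditional rate ratio, with essential infimum $R_-$ and essential supremum $R_+$. Under link additivity, both equal the marginal rate ratio $\Psi_1/\Psi_0$.

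We need two constants. For $L>0$ let
$$
c_L=\sup\left|\int\operatorname{expit}\,d\nu-\int\operatorname{expit}\,d\nu'\right| .
$$
The supremum is over probability measures $\nu,\nu'$ with equal means that are supported in a common interval of length $L$. We show in Appendix B that $c_L\le L^2/(48\sqrt3)$.

With $\psi$ the digamma function, let $\kappa(k)$ be the unique root in $(0,1)$ of
$$
\kappa-1-\log\kappa=\log(1/k)-\psi(1/k). \tag{4}
$$
It decreases in $k$. Its values at $k=0.1,\ 1/3$ and $1$ are approximately $0.71,\ 0.52$ and $0.27$.

**Theorem 2.** *Consider any trial law and any solution of (2), and put $B=1+c\{\max(t,1/t)-1\}$. Then*
$$
R_-\le tB\qquad\text{and}\qquad R_+\ge t/B \tag{5}
$$
*in each of the following cases:*

*(a) $c=1$, with no further condition;*

*(b) $c=c_L$, if $\log m_0(W)$ lies in an interval of length $L$;*

*(c) $c=1-\kappa(k)$, if (3) also holds.*

*For every $k$, $\pi_1$ and $L$, none of these constants can be lowered over the solutions of the stated equations. This is so even when $R(W)$ is constant, $W$ takes finitely many values, $X$ is a single score, and $Y$ is Poisson given $(W,A)$.*

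Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix C. Parts (a) and (c) do not use the $X$-components of (2). They therefore remain valid with a bounded offset, such as log follow-up time, provided that $W$ and follow-up are jointly independent of $A$.

Part (a) implies that the direction of a uniform effect is never reversed: if $t<1$, then $R_-\le1$. The size of the effect is a different matter.

**Corollary 3.** *Fix $k>0$, $\pi_1$ and $R\ne1$. Over all trial laws with constant conditional rate ratio $R$, and all scores, the set of limits of the fitted rate ratio is exactly*
$$
\left\{t>0:\ \frac{\log t}{\log R}>\frac12\right\}.
$$

Thus a fixed-dispersion analysis always retains more than half of the log rate ratio, but can exaggerate it without limit. The same set is obtained when the dispersion is estimated from the marginal mean and variance, as in the case study of Højbjerre-Frandsen et al. (2025).

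Maximum likelihood behaves differently. For a constant rate ratio $R$ and $t<1$, part (c) gives
$$
1-R\ \ge\ \kappa(k)\,(1-t).
$$
The true reduction in the event rate is at least the fraction $\kappa(k)$ of the fitted reduction, whatever the covariates. The reason is that a badly specified mean appears in (3) as overdispersion, so the fitted dispersion limits how bad the specification can be.

### 4.2 Marginal rate ratio and type I error

When $R(W)$ varies, (5) places $t$ near the range of the conditional rate ratios. It need not be near the marginal one.

**Theorem 4.** *At a solution of (2), let the fitted means in the arm with the higher fitted rates lie in $[m_-,m_+]$. Put $\Gamma=(1+km_+)/(1+km_-)$. Then*
$$
t/\Gamma\ \le\ \Psi_1/\Psi_0\ \le\ t\,\Gamma .
$$
*For every $k$, $\pi_1$ and $m_-<m_+$, both bounds are approached at $t=1$ with one binary covariate.*

The error under a constant effect is of second order in the spread of the fitted rates, and it vanishes at $t=1$. The error under heterogeneity is of first order and does not vanish there. It therefore affects the test of no marginal effect, even with a perfect score.

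To quantify this, let $P_0$ be a law under which $Y$ given $(W,A)$ is Negative Binomial with mean $m(W)$ and dispersion $k>0$. Assume that $\log m$ is in the span of $(1,X)$. Put $i=m/(1+km)$ and
$$
v_{\rm NB}^2=\frac1{\pi_0\pi_1\mathbb E\,i},\qquad
v_{\rm eff}^2=\frac{\mathbb E[m(1+km)]}{\pi_0\pi_1(\mathbb E\,m)^2},\qquad
S=1-\frac{v_{\rm NB}^2}{v_{\rm eff}^2}.
$$
Here $v_{\rm NB}^2$ is the asymptotic variance of $\hat\theta$, and $v_{\rm eff}^2$ is the semiparametric efficiency bound for $\log(\Psi_1/\Psi_0)$. So $S$ is the fraction of the sample size that the Negative Binomial analysis appears to save over an efficient marginal analysis. By Cauchy–Schwarz, $S>0$ unless $m$ is constant.

**Theorem 5.** *Let $P_{n,\tau}$ be obtained from $P_0$ by changing the treated mean to $m(1+\tau/\sqrt n)$, where $\tau=\tau(W)$ is bounded. Let $k$ be known or estimated by a consistent root of the likelihood equations. Consider the test that rejects when $\sqrt n\,\hat\theta<-z_{1-\alpha}\hat v$, where $\hat v\to v$ in $P_0$-probability.*

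*Among all $\tau$ satisfying*
$$
\mathbb E[m\tau]=0\qquad\text{and}\qquad \mathbb E[i\tau^2]/\mathbb E\,i\le\delta^2v_{\rm NB}^2,
$$
*the largest limiting rejection probability is*
$$
\Phi\!\left(\delta\sqrt S-z_{1-\alpha}\,v/v_{\rm NB}\right).
$$

The first condition says that $\Psi_1=\Psi_0$ exactly. The second bounds the root mean square conditional effect by $\delta$ standard errors. The inflation of the size is thus governed by the apparent saving $S$.

Theorems 4 and 5 are proved in Appendix D. The latter is a local calculation in the tradition of Hausman (1978) and Andrews et al. (2020).

### 4.3 Practical implications

**Reading a reported rate ratio.** Suppose that the effect is constant and $t=0.80$. Theorem 2 gives the following ranges for the true rate ratio.

| Information about the fit | Range |
|---|---|
| None | 0.64 to 1 |
| Maximum likelihood dispersion $k=1/3$ | 0.71 to 0.90 |
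| Fitted control rates span at most a factor of 10 | 0.787 to 0.813 |

The last row helps explain why simulations with a constant effect show little bias. The extremes in Corollary 3 require a very wide range of fitted rates.

**Margins.** If $R(W)\ge\Delta>1$ throughout, part (a) gives $t\ge\sqrt\Delta$. Halving a non-inferiority margin on the log scale therefore protects against any baseline misspecification under this null. By Corollary 3, no smaller correction does so at a fixed dispersion. No such correction exists for a claim of superiority by a margin.

**Unequal follow-up.** Suppose that a drug is inert, rates are constant in time, and the treated arm is followed $\ell>1$ times as long as the control arm. The counts then have $R=\ell$, and the reported rate ratio is $t/\ell$. At a fixed dispersion it can converge to any value above $\ell^{-1/2}$.

**Testing a marginal effect.** Take two equally likely strata with control means 1 and 5, and $k=1$. Then $S=5/32$. Let $\alpha=0.025$ and $\delta=3.24$, the size of a constant effect detected with 90% power. The worst-case type I error is about 25% with the usual Wald standard error. It is about 20% with the influence function standard error of Højbjerre-Frandsen et al. (2025), for which $v=v_{\rm eff}$.

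## 5. Discussion

Randomization gives Negative Binomial regression a partial protection. It preserves the direction of a uniform effect. It also keeps the error in a constant rate ratio small when the fitted rates have moderate spread, or when the maximum likelihood dispersion is small. It does not make the estimator consistent for the marginal rate ratio, and a perfect prognostic score does not repair this. When the marginal rate ratio is the estimand, the Poisson plug-in with a robust variance avoids the problem. By Theorem 1 it is the only log-link GLM that does.

Our results are asymptotic, and they do not cover informative follow-up or treatment-by-covariate terms in the working model. The sharpness in Theorem 2(c) also has a limit. The bound applies to the maximum likelihood fit, but the examples that approach it solve the likelihood equations without necessarily maximizing the likelihood. We have not determined the best constant for global maximizers, which may be smaller. Parts (a) and (b) have no such qualification at a fixed dispersion.

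## References

Andrews, I., Gentzkow, M. and Shapiro, J. M. (2020). On the informativeness of descriptive statistics for structural estimates. *Econometrica* 88, 2231–2258.

Daniel, R., Zhang, J. and Farewell, D. (2021). Making apples from oranges: comparing noncollapsible effect estimators and their standard errors after adjustment for different covariate sets. *Biometrical Journal* 63, 528–557.

Freedman, D. A. (2008). Randomization does not justify logistic regression. *Statistical Science* 23, 237–249.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71, 431–444.

Gourieroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. *Econometrica* 52, 681–700.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46, 1251–1271.

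Højbjerre-Frandsen, E., van der Laan, M. J. and Schuler, A. (2025). Powering RCTs for marginal effects with GLMs using prognostic score adjustment. arXiv:2503.22284.

Keene, O. N., Jones, M. R. K., Lane, P. W. and Anderson, J. (2007). Analysis of exacerbation rates in asthma and chronic obstructive pulmonary disease: example from the TRISTAN study. *Pharmaceutical Statistics* 6, 89–97.

Lawless, J. F. (1987). Negative binomial and mixed Poisson regression. *Canadian Journal of Statistics* 15, 209–225.

Rosenblum, M. and van der Laan, M. J. (2009). Using regression models to analyze randomized trials: asymptotically valid hypothesis tests despite incorrectly specified models. *Biometrics* 65, 937–945.

Rosenblum, M. and van der Laan, M. J. (2010). Simple, efficient estimators of treatment effects in randomized trials using generalized linear models to leverage baseline variables. *International Journal of Biostatistics* 6(1).

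Schuler, A., Walsh, D., Hall, D., Walsh, J. and Fisher, C. (2022). Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. *International Journal of Biostatistics* 18, 329–356.

Sun, J., Amoafo, L. and Qu, Y. (2026). An empirical method for analyzing count data. arXiv:2601.17233.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

White, I. R., Morris, T. P. and Williamson, E. (2021). Covariate adjustment in randomised trials: canonical link functions protect against model mis-specification. arXiv:2107.07278.

## Appendix A. Proof of Theorem 1

### A.1 Sufficiency

By randomization, the first two components of (1) are equivalent to
$$
\mathbb E[\omega(\eta_a)(\mu_a-m_a)]=0,\qquad a=0,1 .
$$
If $\omega$ is constant, then $\Psi_a^*=\Psi_a$.

In the other two cases $\omega$ is exponential, so $\omega(\eta_1)$ is a constant multiple of $\omega(\eta_0)$. Hence $\mathbb E[\omega(\eta_0)\mu_a]=\mathbb E[\omega(\eta_0)m_a]$ for both $a$. Subtracting these equations for the identity link, or dividing them for the log link, gives $\theta=\zeta$. For these two links the plug-in contrast is $\theta$ and the true contrast is $\zeta$.

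### A.2 Necessity

Fix any $\theta$. Take $X$ uniform on $\{-1,1\}$ and $\mu_a=h(X+\theta a)$. Parametrize the GLM by its two arm intercepts and its slope, so that the true parameter is $b^\circ=(0,\theta,1)$.

Now add, with probability $\varepsilon$, a new patient type with score $\eta\in\mathbb R$ and conditional means $\tilde\mu_0,\tilde\mu_1\in I$. Put $e_a=\tilde\mu_a-h(\eta+\theta a)$.

Maximizing the quasi-likelihood means minimizing the expected deviance of the conditional means, which is nonnegative. The contribution of the original types vanishes at $b^\circ$ and is bounded away from zero outside any neighbourhood of $b^\circ$. The new type contributes $O(\varepsilon)$ at $b^\circ$. So maximizers exist for small $\varepsilon$ and converge to $b^\circ$.

The information matrix $\mathcal I$ at $b^\circ$ is positive definite. The implicit function theorem gives the maximizer the derivative $\mathcal I^{-1}U$ at $\varepsilon=0$, where
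$$
U=\Big(\pi_0\omega(\eta)e_0,\ \ \pi_1\omega(\eta+\theta)e_1,\ \ \eta\sum_a\pi_a\omega(\eta+\theta a)e_a\Big).
$$

Let $r_a'$ be the partial derivatives of $r$ at the original law, and let $(l_0,l_1,l_2)=\mathcal I^{-1}\nabla_b\,r(\Psi_1^*,\Psi_0^*)$. This vector is nonzero and does not depend on the new type. The derivative of $r(\Psi_1^*,\Psi_0^*)-r(\Psi_1,\Psi_0)$ at $\varepsilon=0$ is $C_0(\eta)e_0+C_1(\eta)e_1$, where
$$
C_a(\eta)=\pi_a(l_a+l_2\eta)\,\omega(\eta+\theta a)-r_a' .
$$
Exactness therefore requires
$$
C_0(\eta)e_0+C_1(\eta)e_1=0. \tag{6}
$$

If $C_1\equiv0$, then $1/\omega$ is affine and positive on $\mathbb R$, hence constant. For a non-canonical GLM there is thus an $\eta$ with $C_1(\eta)\ne0$. Choosing $e_0=0\ne e_1$ contradicts (6), which proves (a).

For (b), suppose that the GLM is exact and not canonical. We may choose $\tilde\mu_a=h(s+\theta a)$ for any real $s$. At an $\eta$ with $C_1(\eta)\neq0$, equation (6) says that $h(s+\theta)$ is an affine function of $h(s)$. This is the collapsibility condition of Gail et al. (1984).

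Differentiating gives $h'(s+\theta)=T(\theta)h'(s)$ for all $s$ and $\theta$, so $h'$ is exponential. After affine changes, $h(s)=s$ or $h(s)=e^s$. In both cases $e_1=Te_0$ and $r_0'+Tr_1'=0$, with $T=1$ or $T=e^\theta$. Equation (6) then becomes
$$
\pi_0(l_0+l_2\eta)\,\omega(\eta)+T\pi_1(l_1+l_2\eta)\,\omega(\eta+\theta)=0\qquad\text{for all }\eta .
$$
If $l_2\ne0$, both terms have the same strict sign for large $\eta$, which is impossible. So $l_2=0$, both $l_0$ and $l_1$ are nonzero, and $\omega(\eta+\theta)/\omega(\eta)$ does not depend on $\eta$.

This holds for every $\theta$, so $\omega$ is exponential. The relation $V\circ h=h'/\omega$ gives the stated variance functions. ∎

## Appendix B. Proofs of Theorem 2(a), 2(b) and Corollary 3

Exchanging the arms inverts $t$ and $R(W)$ and leaves (5) unchanged. If $t=1$, then (2) gives $\mathbb E[(\mu_1-\mu_0)/(1+km_0)]=0$, so $R_-\le1\le R_+$. In this appendix we may therefore assume $t>1$.

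### B.1 A supporting lemma

Put $x=km_0=e^\eta$, $y_a=k\mu_a$ and $\gamma=\pi_1/\pi_0$. Define
$$
\xi(\eta)=\frac{t(1+x)}{1+tx}\in(1,t),\qquad q_\rho(\eta)=\frac{\gamma\rho\,\xi(\eta)}{1+\gamma\rho\,\xi(\eta)} .
$$

**Lemma 6.** *At a solution of (2) there are probability measures $\nu,\nu'$, equivalent to the law of $W$, such that with $\rho=R(W)/t$,*
$$
\mathbb E_\nu\,\eta=\mathbb E_{\nu'}\,\eta,\qquad \mathbb E_\nu\,q_\rho(\eta)=\mathbb E_{\nu'}\,q_1(\eta). \tag{7}
$$

*Conversely, let $\nu,\nu'$ be laws of $\eta$ with the same finite support that satisfy (7) for a constant $\rho$. Then for each $k>0$ there is a trial law with $X=\eta$ and $R(W)=\rho t$ for which $m_a=t^ae^\eta/k$ solves (2).*

*Proof.* Let
$$
M=\sum_a\frac{\pi_ay_a}{1+t^ax},\qquad N=\sum_a\frac{\pi_at^ax}{1+t^ax}.
$$
The terms with $a=1$ are $Mq_\rho$ and $Nq_1$. The intercept and treatment equations in (2) say that $\mathbb EM=\mathbb EN$ and $\mathbb E[Mq_\rho]=\mathbb E[Nq_1]$. Since $\eta$ is in the span of $(1,X)$, we also have $\mathbb E[M\eta]=\mathbb E[N\eta]$. Take $\nu$ and $\nu'$ with densities proportional to $M$ and $N$.

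Conversely, give $\eta$ the probabilities $P(\eta)=C\nu'(\eta)/N(\eta)$, where $C$ normalizes. Set $y_1=\rho ty_0$, and choose $y_0(\eta)>0$ so that $M(\eta)P(\eta)=C\nu(\eta)$. The three equations above then hold. Any outcome distributions with these means may be used. ∎

### B.2 The bounds

**Part (a).** If $\rho\ge t$ almost surely, then $\rho\xi>t>\xi$ at all points, which contradicts the second equation of (7). Similarly, $\rho\le1/t$ cannot hold almost surely. This proves (a), with strict inequalities when $R(W)$ is constant.

**Part (b).** For constant $\rho$, the function $q_\rho$ is a ratio of affine functions of $e^\eta$ with positive coefficients. It is therefore an affine function of a translate of $\operatorname{expit}$. The length of its range is
$$
D_\rho=\frac{\gamma\rho(t-1)}{(1+\gamma\rho)(1+\gamma\rho t)} .
$$
By the first equation of (7), $|\mathbb E_\nu q_\rho-\mathbb E_{\nu'}q_\rho|\le c_LD_\rho$.

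Suppose that $R(W)/t\ge\rho$ almost surely for a constant $\rho>1$. By (a), $\rho<t$. By (7), $\mathbb E_\nu q_\rho\le\mathbb E_{\nu'}q_1$. Hence
$$
\mathbb E_\nu(q_\rho-q_1)\le c_LD_1,\qquad \mathbb E_{\nu'}(q_\rho-q_1)\le c_LD_\rho ,
$$
and so $\inf(q_\rho-q_1)\le c_L\min(D_1,D_\rho)$. Now
$$
q_\rho-q_1=\frac{(\rho-1)\gamma\xi}{(1+\gamma\xi)(1+\gamma\rho\xi)} .
$$
Its reciprocal is convex in $\xi$, so its minimum over $[1,t]$ is at an endpoint. If the minimum is at $\xi=1$, compare it with $c_LD_1$. If it is at $\xi=t$, compare it with $c_LD_\rho$. This gives, respectively,
$$
\rho-1\le c_L(t-1)\frac{1+\gamma\rho}{1+\gamma t}
\qquad\text{or}\qquad
\rho-1\le c_L(t-1)\frac{\rho+\gamma\rho t}{t+\gamma\rho t}.
$$
Both fractions are below one, so $R_-\le tB$.

If instead $R(W)/t\le1/\rho$ almost surely, then $\mathbb E_{\nu'}q_1\le\mathbb E_\nu q_{1/\rho}$. The same argument applies with $\gamma$ replaced by $\gamma/\rho$ and with $\nu,\nu'$ exchanged. It gives $R_+\ge t/B$.

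Finally, $|\operatorname{expit}''|\le1/(6\sqrt3)$. On an interval of length $L$, linear interpolation at the two Chebyshev nodes therefore has error at most $L^2/(96\sqrt3)$. A linear function has the same integral under $\nu$ and $\nu'$, so $c_L\le L^2/(48\sqrt3)$. ∎

### B.3 Sharpness

**Part (a) and Corollary 3.** Fix $\rho\in(1/t,t)$. The ranges of $q_\rho$ and $q_1$ are overlapping open intervals. Let $q$ lie in both.

The convex hull of each graph is the open horizontal strip over its range. Indeed, an arbitrarily small mass at a sufficiently distant $\eta$ moves the first coordinate by any amount, while hardly changing the second.

So $(0,q)$ is interior to both hulls. It is then interior to both hulls of the graphs over some common finite set of values of $\eta$. It can be written as a combination of all these points with strictly positive weights, once for each graph. These weights define $\nu$ and $\nu'$ satisfying (7).

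By Lemma 6, every $R\in(1,t^2)$ occurs. Section B.2 shows that no other constant $R$ occurs. Exchanging the arms completes the proof of Corollary 3 and of sharpness in (a).

The construction fixes $k\mu_a$, so the squared coefficient of variation of $\mu_A(W)$ does not depend on $k$. Take $k$ larger than this number. Negative Binomial outcomes with a suitable dispersion then give $(\operatorname{Var}Y-\mathbb EY)/(\mathbb EY)^2=k$. This proves the remark about the moment estimator.

**Part (b).** Let $0<c'<c_L$. Choose $\nu,\nu'$ as in the definition of $c_L$, with $\mathbb E_\nu\operatorname{expit}-\mathbb E_{\nu'}\operatorname{expit}>c'$. By Carathéodory's theorem they may be taken finitely supported. Mixing each with a small amount of $(\nu+\nu')/2$ makes their supports equal.

For $t$ near one, define $\rho$ by the second equation of (7). Since $\xi=1+(t-1)/(1+tx)$, the implicit function theorem gives
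$$
\rho=1+(t-1)\left(\mathbb E_\nu\operatorname{expit}-\mathbb E_{\nu'}\operatorname{expit}\right)+O\big((t-1)^2\big).
$$
For $t$ slightly above one, Lemma 6 yields a law that violates (5) with constant $c'$. ∎

## Appendix C. Proof of Theorem 2(c)

### C.1 Supporting lemmas

Write $F(z)=z-1-\log z$ and $d=F(\kappa)$, the common value in (4). Put
$$
c=1-\kappa,\qquad \lambda=c/\kappa,\qquad K=c^2/\kappa .
$$

**Lemma 7.** *For all $z>0$, $F(z)+F(z/\kappa)\ge d/2$. Also $\log(1+K/2)\ge d$.*

*Proof.* The minimum of $F(z)+F(z/\kappa)$ is $\log\{(1+\kappa)^2/(4\kappa)\}$. Its difference from $F(\kappa)/2$ vanishes at $\kappa=1$ and has derivative $-(1-\kappa)^2/\{2\kappa(1+\kappa)\}\le0$. The difference is therefore nonnegative on $(0,1)$.

For the second claim, $1+K/2=(1-c+c^2/2)/\kappa\ge e^{-c}/\kappa=e^d$. ∎

For a fitted mean $m$ and a count $Y$, define
$$
p=\frac{km}{1+km},\qquad s=\frac{kY}{1+kY},\qquad z=\frac{1+kY}{1+km},\qquad u=z-1,\qquad b=\frac{kY}{1+km}.
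$$
With $\bar s=1-s$, we have $b=zs=u+p$ and $p=s-\bar su$.

Let $H(Y)=\sum_{j<Y}k/(1+kj)$. The integrand of (3) is
$$
G=F(z)-D,\qquad D=H(Y)-\log(1+kY).
$$

**Lemma 8.** *For every $m>0$ and every nonnegative integer $Y$, we have $G+\lambda f_j\ge0$ for $j=1,\dots,4$, where*
$$
f_1=z-\kappa,\qquad f_2=1-\kappa z,\qquad f_3=p\{\min(z,1)-\kappa\},\qquad f_4=cb-p\max(u,0).
$$

*Proof.* **Bounds on $D$.** Let $\Delta(y)=\log y-\psi(y)$. Binet's formula states that, for $y>0$,
$$
\Delta(y)=\frac1{2y}+2\int_0^\infty\frac{w\,dw}{(w^2+y^2)(e^{2\pi w}-1)} .
$$
It shows that $y^2\{\Delta(y)-1/(2y)\}$ is increasing. With $e^{2\pi w}-1>2\pi w$, it also gives $1/(2y)<\Delta(y)<1/y$.

Since $d=\Delta(1/k)$, we obtain $k/2<d<k$ and
$$
\Delta(1/k+Y)\ \ge\ \bar sk/2+\bar s^{\,2}(d-k/2).
$$
As $D=d-\Delta(1/k+Y)$, it follows that
$$
D\le d,\qquad D\le sd+s\bar s\,(d-k/2)\le sd+s\bar s\,d/2. \tag{8}
$$

**The functions $f_1$ and $f_2$.** Direct calculation gives
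$$
\begin{aligned}
F(z)-d+\lambda f_1&=F(z/\kappa),\\
F(z)-d+\lambda f_2&=F(\kappa z)+F(1/\kappa)-F(\kappa)\ \ge\ F(\kappa z).
\end{aligned}\tag{9}
$$
The last step uses $1/\kappa-\kappa\ge2\log(1/\kappa)$. With $D\le d$, this proves the claim for $j=1,2$.

**The function $f_3$.** If $z\le\kappa$, then $f_3\ge f_1$.

If $\kappa<z\le1$, then $p\ge s$, so $f_3\ge sf_1$. By (8), (9) and Lemma 7,
$$
G+\lambda f_3\ \ge\ sF(z/\kappa)+\bar sF(z)-s\bar s\,d/2\ \ge\ s\bar s\{F(z/\kappa)+F(z)-d/2\}\ \ge\ 0 .
$$

If $z>1$, then $Y\ge1$. Comparison with an integral gives $H(Y)\le k+\log\{1+k(Y-1)\}$. Hence
$$
G+kp\ \ge\ F\big(\{1+k(Y-1)\}(1-p)\big)\ \ge\ 0 .
$$
Here $\lambda f_3=Kp$, and $K\ge2d>k$ by Lemma 7.

**The function $f_4$.** If $z>1$, then $p\le s$, so $f_4\ge s(cz-u)=sf_2$. Therefore
$$
G+\lambda f_4\ \ge\ sF(\kappa z)+\bar sF(z)-s\bar s\,d/2\ \ge\ 0,
$$
by Lemma 7 applied at $\kappa z$.

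If $z\le1$, minimizing over $z$ gives
$$
G+\lambda f_4=F(z)+Ksz-D\ \ge\ \log(1+Ks)-D .
$$
By (8), $D\le d\min(1,2s)$. By Lemma 7 and concavity, $\log(1+Ks)\ge d\min(1,2s)$. ∎

### C.2 The bound

By (3), $G$ has nonpositive mean in at least one arm. Since (5) is symmetric in the arms, we may call that arm 0. In this section $p,z,u,b$ and $G$ refer to arm 0, and expectations are conditional on $A=0$.

Equation (2) gives $\mathbb Eu=0$. With $f=\min_jf_j$, Lemma 8 gives $\mathbb Ef\ge0$.

Put $J=1+(t-1)p=(1+km_1)/(1+km_0)$. Because $W$ has the same law in both arms, the equation for arm 1 can be written
$$
\mathbb E[R(W)\,b/J]=t\,\mathbb E[p/J].
$$
Thus $t\,\mathbb E[p/J]/\mathbb E[b/J]$ lies between $R_-$ and $R_+$. It suffices to show that
$$
\mathbb E\frac{Bb-p}{J}\ge0\qquad\text{and}\qquad\mathbb E\frac{Bp-b}{J}\ge0. \tag{10}
$$
For $t=1$ both follow from $\mathbb Eu=0$.

**The case $t>1$.** Here $B=1+c(t-1)$ and $1\le t/J\le1/p$. We have the identities
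$$
\frac{Bb-p}{J}-u=(t-1)\frac{cb-pu}{J},\qquad
\frac{Bp-b}{J}+u=(t-1)\frac{p(z-\kappa)}{J}.
$$
If $cb-pu\ge0$, then $(t/J)(cb-pu)\ge f_4$. Otherwise $u>0$, so $b/p=1+u/p\ge z$, and
$$
(t/J)(cb-pu)\ \ge\ cb/p-u\ \ge\ cz-u=f_2 .
$$
Also $(t/J)\,p(z-\kappa)\ge\min(f_1,f_3)$. Both right-hand sides in the identities are thus at least $(t-1)f/t$. Taking expectations proves (10).

**The case $t<1$.** Here $tB=t+c(1-t)\le1$ and $t\le J\le1$. We have the identities
$$
\frac{Bb-p}{J}-Bu=\frac{1-t}{t}\cdot\frac{p(c+tBu)}{J},\qquad
\frac{Bp-b}{J}+u=\frac{1-t}{t}\cdot\frac{p(c-tu)}{J}.
$$
We claim that $(c+tBu)/J\ge c+\min(u,0)$. This is clear when $c+tBu\ge0$. Otherwise
$$
\frac{c+tBu}{J}\ \ge\ \frac{c+tBu}{t}=c+u+\frac{c(1-t)z}{t}\ \ge\ c+u .
$$
Hence $p(c+tBu)/J\ge f_3$. Moreover,
$$
\frac{p(c-tu)}{J}\ \ge\ cp-p\max(u,0)=f_4-cu .
$$
Taking expectations proves (10). ∎

### C.3 Sharpness

Fix $z_0\in(\kappa,1)$ and $R\in(0,1)$. Put
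$$
z_1=1-R(1-z_0),\qquad t=Rz_0/z_1 .
$$
Then $z_0<z_1<1$ and $t<R$. The inequality $R\le tB$ is equivalent to
$$
c\ \ge\ \frac{R-t}{1-t}=R(1-z_0).
$$
The right side approaches $1-\kappa$ as $R\uparrow1$ and $z_0\downarrow\kappa$. It remains to construct a law for which this $(R,t)$ solves (2) and (3).

A patient of type $(\eta,y)$ has score $X=\eta$ and fitted means $t^ax/k$, where $x=e^\eta$. The outcomes are Poisson with means $R^ay/k$. Let $\bar u_a$ and $\bar G_a$ be the means of $u$ and $G$ for this type in arm $a$. Associate with the type the vector
$$
\big(\bar u_0,\ \ \bar u_1,\ \ \pi_0\bar G_0+\pi_1\bar G_1,\ \ \eta(\pi_0\bar u_0+\pi_1\bar u_1)\big).
$$
We need a finite convex combination of these vectors that equals zero.

Suppose there is none. The convex cone that they generate is then not all of $\mathbb R^4$. So some nonzero $(a_1,a_2,a_3,a_4)$ has a nonnegative inner product with every such vector. We use three limits.

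1. As $\eta\to-\infty$ with $y=\sqrt x$, the vector divided by $y$ has first three coordinates tending to $(1,R,0)$. Its fourth coordinate tends to $-\infty$.
2. As $\eta\to-\infty$ with $y=x^2$, the vector divided by $x$ has first three coordinates tending to $(-1,-t,0)$. Its fourth coordinate tends to $+\infty$.
3. As $\eta\to\infty$ with $y=zx$, the first three coordinates tend to
$$
T(z)=\big(z-1,\ \ zR/t-1,\ \ \pi_0F(z)+\pi_1F(zR/t)-d\big).
$$

The first two limits use $\mathbb EH(Y)=k\mu+O(\mu^2)$ as the Poisson mean $\mu$ tends to zero. The third uses $\mathbb EH(Y)-\log(k\mu)\to d$ as $\mu\to\infty$.

Limits 1 and 2 force $a_4=0$. Then $a=(a_1,a_2,a_3)$ has a nonnegative inner product with $(1,R,0)$ and with every $T(z)$. Letting $z\to0$ gives $a_3\ge0$. On the other hand,
$$
T(z_0)+(1-z_0)(1,R,0)=\big(0,\ 0,\ \pi_0F(z_0)+\pi_1F(z_1)-d\big),
$$
and the last coordinate is negative. Hence $a_3=0$, and $a$ is orthogonal to both $(1,R,0)$ and $T(z_0)$.

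The function $z\mapsto a\cdot T(z)$ is now affine, nonnegative on $(0,\infty)$, and zero at $z_0$. Its slope $a_1+a_2R/t$ must vanish. Together with $a_1+a_2R=0$ and $t\ne1$, this gives $a=0$, a contradiction.

So the required finite mixture exists. Its score is not constant, because a constant score would force $t=R$ in (2). ∎

## Appendix D. Proofs of Theorems 4 and 5

### D.1 Proof of Theorem 4

By symmetry take $t\ge1$. Let $x_a=km_a$ and $p_a=x_a/(1+x_a)$. Put $x_\pm=km_\pm$, so that $x_1\in[x_-,x_+]$ and $x_0\in[x_-/t,x_+/t]$.

The arm equations in (2) say that $\mathbb E[k\mu_a/(1+x_a)]=\mathbb Ep_a$. Hence
$$
1+x_-\le\frac{k\Psi_1}{\mathbb Ep_1}\le1+x_+,\qquad
1+\frac{x_-}{t}\le\frac{k\Psi_0}{\mathbb Ep_0}\le1+\frac{x_+}{t}.
$$
The ratio $p_1/p_0=(t+x_1)/(1+x_1)$ is nonincreasing in $x_1$, so
$$
\frac{t+x_+}{1+x_+}\le\frac{\mathbb Ep_1}{\mathbb Ep_0}\le\frac{t+x_-}{1+x_-}.
$$
Multiplying these inequalities gives the bounds.

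For sharpness, take $t=1$ and two strata with fitted means $m_-$ and $m_+$. Choose their probabilities $P_-$ and $P_+$ so that
$$
\frac{P_-x_-}{1+x_-}:\frac{P_+x_+}{1+x_+}=\pi_0:\pi_1 .
$$
Let the true means in the two strata be $\mu_0=(m_-/\pi_0,\,0)$ and $\mu_1=(0,\,m_+/\pi_1)$.

The pooled mean equals the fitted mean in each stratum, and both arm equations hold. So (2) holds, and $\Psi_1/\Psi_0=\Gamma$.

Replacing $\mu_a$ by $(1-\varepsilon)\mu_a+\varepsilon m_a$ makes the means positive and preserves (2). Exchanging the roles of the arms gives the lower bound. ∎

### D.2 Proof of Theorem 5

Under $P_0$ the working model is a correctly specified regular parametric model, and $A$ is independent of $(W,Y)$. After centring $A$, the treatment score is orthogonal to the scores for all other parameters, including $k$. The usual likelihood expansion gives
$$
\sqrt n\,\hat\theta=\frac{v_{\rm NB}^2}{\sqrt n}\sum_{j=1}^n(A_j-\pi_1)\frac{Y_j-m(W_j)}{1+km(W_j)}+o_P(1).
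$$

The laws $P_{n,\tau}$ lie on a path that is differentiable in quadratic mean, with score $A\tau(Y-m)/(1+km)$. They are therefore contiguous to $P_0$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the limiting normal law of $\sqrt n\,\hat\theta$ keeps its variance and is shifted by its covariance with this score.

Write $\langle f_1,f_2\rangle=\mathbb E[if_1f_2]/\mathbb E\,i$. The shift is
$$
v_{\rm NB}^2\,\pi_0\pi_1\,\mathbb E[i\tau]=\langle\tau,1\rangle .
$$
Contiguity also preserves $\hat v\to v$. The rejection probability thus converges to
$$
\Phi\big(\{-\langle\tau,1\rangle-z_{1-\alpha}v\}/v_{\rm NB}\big).
$$

The two constraints on $\tau$ are $\langle\tau,1+km\rangle=0$ and $\|\tau\|\le\delta v_{\rm NB}$. The projection of the constant function 1 onto the orthogonal complement of $1+km$ has squared norm
$$
1-\frac{\langle1,1+km\rangle^2}{\|1+km\|^2}
=1-\frac{(\mathbb E\,m)^2}{\mathbb E\,i\ \mathbb E[m(1+km)]}=S .
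$$
By Cauchy–Schwarz, the maximum of $-\langle\tau,1\rangle$ is $\delta v_{\rm NB}\sqrt S$. It is attained by a nonpositive multiple of that projection, which is bounded. ∎
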